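# On the super-efficiency of adaptive MCMC algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive Markov chain Monte Carlo (MCMC) algorithm is usually called efficient when its ergodic averages are as accurate as those of the best chain in the family it tunes. We show that this benchmark can be beaten, even in rate, and we determine by how much. Consider the Gaussian random walk Metropolis algorithm for a positive density on $[0,1]^d$ with $\lceil d/2\rceil$ continuous derivatives. Suppose that only its scale is adapted, within a compact range and by steps of size $O(n^{-\lambda})$. We prove that the optimal decay exponent of the mean square error, over the unit ball of the Sobolev space $H^s$, is $1+(1-2\lambda)_+\min(1,2s/d)$. For $\lambda<1/2$, one adaptation rule comes within any given margin of this exponent for all $s$ at once. It makes no extra evaluation of the density, its scale converges to a prescribed value, and every square integrable function has asymptotic variance zero. Arithmetic cost is not counted. For smooth uniformly ergodic families on general state spaces, we also find the smallest error for one bounded function, with exact constants, under moment constraints on the convergence of the parameter.

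**Key words:** Adaptive Markov chains, Asymptotic variance, Controllability, Metropolis algorithm, Minimax rate, Super-efficiency.

**MSC Numbers:** 60J22, 65C05, 65C40, 93E20

## 1 Introduction

To compute an expectation $\pi(f)$ by MCMC, one averages $f$ along a Markov chain that leaves $\pi$ invariant. There is normally a whole family $\{P_\theta,\theta\in\Theta\}$ of suitable kernels, and the accuracy depends on $\theta$. Adaptive algorithms, such as that of Haario et al. (2001), choose a parameter $\theta_n$ from the past and draw $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$. They are valid when adaptation diminishes and the kernels mix uniformly (Roberts and Rosenthal (2007)).

Andrieu and Atchadé (2005) asked how efficient such algorithms are. Under regularity conditions, they showed that if $\theta_n\to\theta^*$ by steps of size $O(n^{-\lambda})$ with $\lambda>1/2$, then ergodic averages have the asymptotic variance of the "optimal" chain $P_{\theta^*}$. Related central limit theorems are in Andrieu and Moulines (2006), Fort et al. (2014) and Laitinen and Vihola (2026). For recent non-asymptotic bounds, see Hird et al. (2026) and Hofstadler and Rudolf (2026). This literature treats adaptation as a perturbation to be made negligible. It leaves open whether the optimal chain is really the best that an adaptive algorithm can achieve.

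We show that it is not. Our main results concern the Gaussian random walk Metropolis (RWM) algorithm for a positive density on $[0,1]^d$. Only the proposal scale is adapted, within a compact range, and the estimator is the plain ergodic average.

* Let $\lambda<1/2$, and let the density be Hölder of order greater than $(1/2-\lambda)d$. We construct an algorithm with steps at most $n^{-\lambda}$ and $\theta_n\to\theta^*$ for which **every** $f\in L^2(\pi)$ has asymptotic variance zero (Theorem 3.1). It uses only density values that the Metropolis algorithm computes anyway.
* For densities with $\lceil d/2\rceil$ continuous derivatives, the best mean square error over the unit ball of $H^s$ has exponent $1+(1-2\lambda)_+\min(1,2s/d)$ (Theorem 3.2 and Corollary 3.1).

Thus the threshold $1/2$ of Andrieu and Atchadé marks a phase transition. For $s\le d/2$ and $\lambda\downarrow0$, the exponent tends to $1+2s/d$. No randomized integration method with $n$ evaluations of $f$ does better (Bakhvalov (1959), Novak (1988)).

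For one bounded function and a general smooth, uniformly ergodic family, we also obtain exact constants under moment constraints on $\theta_n-\theta^*$ (Theorem 2.1). The rule attaining them uses the value of $\pi(f)$, which the RWM construction does not.

Several other ways of improving on Monte Carlo are known. Control variates reweight the sample (Oates et al. (2017), Portier and Segers (2019)). Markov chain quasi-Monte Carlo replaces the random numbers (Chen et al. (2011)). The closest MCMC work is the self-repellent walk of Doshi et al. (2023). It makes the variance arbitrarily small on a finite space, using kernels whose invariant law changes with the history. Here all kernels are $\pi$-reversible, and one scalar parameter has to correct infinitely many functions.

Correcting discrepancy by slightly tilting future samples is an idea of Dwivedi et al. (2019), for independent uniform points. Our linear feedback is modelled on the self-balancing walks of Alweiss et al. (2021) and Dwivedi and Mackey (2024). The functions of known mean that we use are standard in importance sampling (Owen and Zhou (2000)). The main new ingredient is that the scale of the RWM algorithm can produce any small tilt of $\pi$ exactly (Proposition 4.1).

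Section 2 treats general families. Section 3 states the results for the RWM algorithm, and Section 4 describes the adaptation rule. Proofs are collected in Section 5.

## 2 Statement and discussion of the general result

Let $\Theta$ be a bounded subset of a Euclidean space, with $\theta^*$ in its interior. Let $\{P_\theta\}$ be a measurable family of $\pi$-invariant kernels on $\mathcal X$. An *adaptive algorithm* is a process $(\theta_n,X_n)$, adapted to a filtration $\{\mathcal F_n\}$, such that
$$\mathbb P(X_{n+1}\in\cdot\mid\mathcal F_n)=P_{\theta_n}(X_n,\cdot).$$
We write
$$S_n(f)=\sum_{k=1}^n\big(f(X_k)-\pi(f)\big),\qquad \mathrm{MSE}_n(f)=n^{-2}\,\mathbb E[S_n(f)^2].$$
The supremum norm and its operator norm are denoted $|\cdot|_\infty$. The letters $c,C$ denote positive constants that may change from line to line. Put $P=P_{\theta^*}$ and $\delta_n=\theta_n-\theta^*$. We use the following assumptions.

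**(A1)** There is $\rho\in(0,1)$ such that $|P^n-\pi|_\infty\le C\rho^n$.

**(A2)** There is a vector $\dot P$ of bounded signed kernels such that
$$|P_\theta-P-\langle\theta-\theta^*,\dot P\rangle|_\infty\le C|\theta-\theta^*|^2 .$$

**(A3)** With $\alpha_n=\alpha n^{-\lambda}$, where $\alpha>0$ and $0<\lambda<1$,
$$\mathbb E|\delta_n|^2\le(1+o(1))\alpha_n^2,\qquad \mathbb E|\delta_n|^4=o(\alpha_n^2).$$

Fix a bounded $f$ and define
$$g=\sum_{k\ge0}\big(P^kf-\pi(f)\big),\quad \sigma^2=\pi\big(Pg^2-(Pg)^2\big),\quad \psi=\dot Pg,\quad b=\pi(|\psi|^2)^{1/2}.$$
Here $\sigma^2$ is the asymptotic variance of $f$ under $P$. Set
$$y_n=\begin{cases}\sigma^4/(4b^2\alpha_n^2),&\lambda<1/2,\\ \big(\sqrt{\sigma^2+b^2\alpha^2}-b\alpha\big)^2\,n,&\lambda=1/2,\\ \sigma^2n,&\lambda>1/2.\end{cases}$$

**Theorem 2.1.** *Assume (A1-2), $\sigma>0$ and $b>0$.*

*(i) Every adaptive algorithm satisfying (A3) has $\mathbb E[S_n(f)^2]\ge(1+o(1))y_n$. If $\lambda>1/2$, then more precisely*
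$$\mathbb E[S_n(f)^2]\ge\sigma^2n-\Big(\frac{4b\alpha\sigma}{3-2\lambda}+o(1)\Big)n^{3/2-\lambda}.$$

*(ii) Let $\chi$ be truncation to a small enough interval $[-r_0,r_0]$. The rule*
$$\theta_n=\theta^*-\chi(\kappa_nW_n)\,\psi(X_n),\qquad W_n=S_n(f)+Pg(X_n),\quad \kappa_n=\frac{\alpha_n}{b\sqrt{y_n}},\tag{1}$$
*satisfies (A3) and gives equality in these bounds.*

*Proof.* See Section 5.1. □

**Remark 2.1.**

1. In all three regimes the best adaptive algorithm beats the chain $P_{\theta^*}$. The gain is of second order for $\lambda>1/2$, a constant factor for $\lambda=1/2$, and a power of $n$ for $\lambda<1/2$.
2. For $\lambda<1/2$, the theorem is a sharp trade-off between the two errors: $\alpha_n\sqrt{\mathrm{MSE}_n(f)}\ge(1+o(1))\,\sigma^2/(2bn)$.
3. For reversible kernels, the first order condition for $\theta^*$ to minimize the asymptotic variance is $\pi(g\psi)=0$. This does not force $b=0$.

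Rule (1) serves one function and needs its mean. The next section removes both limitations.

## 3 Adaptive scaling of the random walk Metropolis algorithm

Let $\mathcal X=[0,1]^d$. Let $p$ be measurable and bounded away from $0$ and $\infty$, and let $\pi=p/\int p$. Write $q_\theta$ for the density of $\mathcal N(0,e^{2\theta}I_d)$. The RWM kernel is
$$P_\theta f(x)=f(x)+\int_{\mathcal X}K_\theta(x,y)\big(f(y)-f(x)\big)dy,\qquad K_\theta(x,y)=q_\theta(y-x)\min\Big(1,\frac{p(y)}{p(x)}\Big).$$
An *adaptive RWM algorithm* is an adaptive algorithm for this family, with $\Theta$ a compact interval and $X_0$ having a bounded density. The interior point $\theta^*$ is arbitrary.

We write $\|\cdot\|$ for the norm of $L^2(dx)$, and $H^s$ for the restrictions to $\mathcal X$ of the functions in $H^s(\mathbb R^d)$. We call $p$ *Hölder of order* $s_0$ if, on each subcube of side $t$, it is uniformly within $Ct^{s_0}$ of a polynomial of degree less than $s_0$.

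### 3.1 Zero asymptotic variance

**Theorem 3.1.** *Let $0<\lambda<\mu<1/2$ and $d/2<\tau<d/2+1$. Assume that $p$ is Hölder of order $s_0>(1/2-\lambda)d$. Then Algorithm 4.1 below, with a long enough initial phase, is an adaptive RWM algorithm such that*
$$|\theta_n-\theta_{n-1}|\le n^{-\lambda},\qquad|\theta_n-\theta^*|\le C/\log(n+1).$$
*There is $C$ such that for all $f\in L^2$ and $n\geq 1$, with $F=p\,(f-\pi(f))$,*
$$\mathbb E[S_n(f)^2]\le C\inf_{G\in H^\tau}\Big\{n\|F-G\|^2+n^{2\mu}\|G\|_{H^\tau}^2\Big\}.\tag{2}$$
*In particular, $n\,\mathrm{MSE}_n(f)\to0$ for every $f\in L^2$.*

*Proof.* See Section 5.3 for the bounds. The last claim follows because $H^\tau$ is dense in $L^2$. □

The algorithm does not depend on $f$. It sees $p$ only through the values $p(X_k)$, apart from bounds on $p$, $1/p$ and the Hölder constant, which fix the length of the initial phase. Every positive Hölder density is covered by taking $\lambda$ close to $1/2$.

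### 3.2 The optimal rate

Put $e(s,\lambda)=1+(1-2\lambda)_+\min(1,2s/d)$.

**Theorem 3.2.** *Let $\lambda>0$ and $s\ge0$. Every adaptive RWM algorithm with $|\theta_n-\theta_{n-1}|\le Cn^{-\lambda}$ satisfies, for all large $n$,*
$$\sup_{\|f\|_{H^s}\le1}\mathrm{MSE}_n(f)\ge c\,n^{-e(s,\lambda)}.$$
*This holds even if the adaptation rule has complete knowledge of $\pi$.*

*Proof.* See Section 5.4. □

**Corollary 3.1.** *Assume $p\in C^{\lceil d/2\rceil}(\mathcal X)$, and let $\lambda,\eta>0$. There is an adaptive RWM algorithm with $|\theta_n-\theta_{n-1}|\le n^{-\lambda}$ and $\theta_n\to\theta^*$ such that, for every $s\ge0$,*
$$\sup_{\|f\|_{H^s}\le1}\mathrm{MSE}_n(f)=O\big(n^{-e(s,\lambda)+\eta}\big).$$
*Hence $e(s,\lambda)$ is the optimal exponent.*

*Proof.* For $\lambda\ge1/2$, take $\theta_n=\theta^*$. For $\lambda<1/2$, Theorem 3.1 applies, and it suffices to treat $s\le d/2$. Multiplication by $p$ is bounded on $H^s$, so $\|F\|_{H^s}\le C$.

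Put $t=n^{\mu-1/2}$. Extend $F$ to $\mathbb R^d$ and remove the frequencies above $t^{-1/\tau}$. This gives $G$ with $\|F-G\|+t\|G\|_{H^\tau}\le Ct^{s/\tau}$. By (2), $\mathrm{MSE}_n(f)\le Cn^{-1-(1-2\mu)s/\tau}$. Choose $\mu$ close to $\lambda$ and $\tau$ close to $d/2$. □

### 3.3 Comments and discussion

Each fixed kernel $P_\theta$ gives a positive asymptotic variance to every nonconstant $f\in L^2$. Our algorithm satisfies assumptions (A1-3) of Andrieu and Atchadé (2005), so it is weakly efficient in their sense: its windows of fixed length converge in law to those of the stationary chain $P_{\theta^*}$. The gain comes from weak negative correlations over much longer times.

We measure cost by iterations and density evaluations. The rule below solves an integral equation in each block, and its constants may grow quickly with $d$. The results identify the limit of adaptive scaling. We do not claim that the rule is competitive in computing time, and we do not treat unbounded supports.

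## 4 A super-efficient adaptive algorithm

### 4.1 Steering the chain through its scale

Given an integer $N$ and a small $r>0$, let
$$\vartheta_k=\theta^*+r\min(k,2N-k)/N,\qquad 0\le k<2N.$$
A *control* is a sequence $u=(u_k)_{0\le k<2N}$ of bounded measurable functions on $\mathcal X$, with $u_k=0$ for $k\ge N$. Put $|u|=\max_k|u_k|_\infty$.

The *sweep with control* $u$ consists of $2N$ transitions. Transition $k$, from the current state $x$, is an ordinary RWM step with parameter $\vartheta_k+u_k(x)$. As in other adaptive algorithms, no Hastings correction is made for the dependence of the parameter on $x$.

**Proposition 4.1.** *There are $C,M,r_1>0$, depending only on $d$, $\Theta$, $\theta^*$ and bounds on $p$ and $1/p$, with the following property. Let $r\le r_1$, $N\ge Cr^{-M}$ and $|h|_\infty\le r^{2M}/C$. There is a control with $|u|\le Cr^{-M}|h|_\infty$ such that, for the sweep started from $\pi$, the average of the densities of the $2N$ new states is exactly*
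$$\pi+p\,(h-\pi(h)).$$

*Proof.* See Section 5.2. □

The control is the limit of an explicit iteration, so it depends measurably on the data. Exactness matters here, since a second order error would accumulate into a bias for rough functions.

### 4.2 The algorithm

Let $\mathcal H=\{G\in H^\tau:\int G=0\}$, with the Sobolev norm rescaled so that $|G|_\infty\le\|G\|_{\mathcal H}$. This space embeds in the Hölder space of order $\tau-d/2$. Let $R$ be its reproducing kernel, and put
$$R_x=R(x,\cdot),\qquad DG(x)=\int R(x,y)G(y)\,dy .$$
Then $\|R_x\|_{\mathcal H}\le1$.

Set $\varepsilon=(\mu-\lambda)/4$ and $n_0=0$, and take $n_1$ large. For $j\ge1$, put
$$N_j=\lceil n_j^\lambda\rceil,\quad L_j=2N_j,\quad n_{j+1}=n_j+L_j,\quad r_j=1/\log n_j,\quad \gamma_j=n_j^{-2\mu}.$$

We need a rough interpolant of $p$. Divide $\mathcal X$ into cells of side $1/\lceil n_j^{(1/2-\lambda)/s_0}\rceil$. In each cell, take a fixed interior tensor grid with $\lceil s_0\rceil$ nodes per axis, and mark a small cube around each node. Fix the relative size of these cubes so that tensor polynomial interpolation at any choice of one point per cube has uniformly bounded norm. This is possible by continuity.

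Say that $\hat p_j$ is *available* if each marked cube contains one of $X_1,\dots,X_{n_{j-1}}$. In that case, let $\hat p_j$ interpolate $p$ in each cell at the first such points. The Hölder condition gives
$$|\hat p_j-p|_\infty\le Cn_j^{\lambda-1/2}.\tag{3}$$
This is less accurate than plain Monte Carlo.

**Algorithm 4.1.**

**(Initialization)** Use $\theta_n=\theta^*$ for $n<n_1$. Set $H_1=H_2=0$.

**(Iteration)** For $j\ge1$:

1. Put $h_j=-\gamma_jH_j$. Let $B_j$ be the event that $|h_j|_\infty>n_j^{-\lambda-2\varepsilon}$ or $\hat p_j$ is unavailable.
2. On $B_j$, take $u=0$. Otherwise take the control of Proposition 4.1 for the density $\hat p_j$ and the data $N_j,r_j,h_j$.
3. From $X_{n_j}$, run the sweep with this control and the true density $p$.
4. Set
$$H_{j+2}=H_j+\sum_{k=n_j+1}^{n_{j+1}}\frac{R_{X_k}}{p(X_k)}+\mathbf 1(B_j)\,L_jDh_j .$$

Since $R_X/p(X)$ has mean zero when $X\sim\pi$, the function $H_j$ measures the accumulated error. Odd and even blocks are corrected separately, which gives the chain time to forget the data behind each control. The last term in step 4 records a skipped correction as if it had been made, so that the recursion stays linear.

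## 5 Proofs

### 5.1 Proof of Theorem 2.1

Define $W_n$ as in (1) and put $w_n=\mathbb EW_n^2$. Then $|\mathbb ES_n(f)^2-w_n|\le C(1+\sqrt{w_n})$, so it suffices to study $w_n$.

Telescoping $P^i\phi(X_{n-i})$ and using (A1-2) gives, for bounded $\phi$ and $l\le n$,
$$\big|\mathbb E[\phi(X_n)\mid\mathcal F_{n-l}]-\pi(\phi)\big|\le C|\phi|_\infty\Big(\rho^l+\sum_{i=1}^l\rho^i\,\mathbb E\big[|\delta_{n-i}|\mid\mathcal F_{n-l}\big]\Big).\tag{4}$$
The increment $W_{n+1}-W_n=g(X_{n+1})-Pg(X_n)$ is bounded. Given $\mathcal F_n$, its mean is $\langle\delta_n,\psi(X_n)\rangle+O(|\delta_n|^2)$, and its second moment is $(Pg^2-(Pg)^2)(X_n)+O(|\delta_n|)$. So whenever $\mathbb E|\delta_n|^2=O(\alpha_n^2)$ and $\mathbb E|\delta_n|^4=o(\alpha_n^2)$, (4) with $l=n$ yields
$$w_{n+1}-w_n=\sigma^2+2\,\mathbb E\big[W_n\langle\delta_n,\psi(X_n)\rangle\big]+O(\alpha_n)+o(\alpha_n)\sqrt{w_n}.\tag{5}$$
The definition of $y_n$ also gives
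$$y_{n+1}-y_n+2b\alpha_n\sqrt{y_n}\to\sigma^2.\tag{6}$$

*Proof of (i).* Fix $l$ and $\eta$, and let $E_n=\{|\delta_{n-i}|\le\eta,\ 1\le i\le l\}$. By (A3), $\mathbb P(E_n^c)=o(\alpha_n^2)$. The Cauchy–Schwarz inequality then gives $\mathbb E[|\delta_n|^2\mathbf 1(E_n^c)]=o(\alpha_n^2)$. Conditioning backwards $l$ times,
$$\mathbb E\big[|\psi(X_n)|^2\mathbf 1(E_n)\mid\mathcal F_{n-l}\big]\le b^2+C\rho^l+Cl\eta .$$
Split the expectation in (5) according to $E_n$. Apply Cauchy–Schwarz to each part and use $|W_n-W_{n-l}|\le Cl$. Taking $l$ large and then $\eta$ small, we find for each $b'>b$ and all large $n$ that
$$|w_{n+1}-w_n-\sigma^2|\le2b'\alpha_n\sqrt{w_n}+C\alpha_n.\tag{7}$$

Let $\lambda\le1/2$, and put $z_n=ty_n$ with $0<t<1$. By (6), if $b'$ is close to $b$, then for large $n$
$$z_{n+1}-z_n+2b'\alpha_n\sqrt{z_n}+C\alpha_n\le\sigma^2-c.$$
While $w_n<z_n$, the difference $w_n-z_n$ therefore increases by at least $c$ per step. Once $w_n\ge z_n$, this inequality persists, because $w\mapsto w-2b'\alpha_n\sqrt w$ increases on $[z_n,\infty)$. Hence $\liminf w_n/y_n\ge1$.

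Let $\lambda>1/2$. By (7) and induction, $\sqrt{w_n}\le C\sqrt n+C\sum_{k\le n}\alpha_k=O(\sqrt n)$. Then (7) gives $w_n\sim\sigma^2n$. Summing (7) and letting $b'\downarrow b$ gives the second order bound.

*Proof of (ii).* Under (1), the conditional mean of the increment is $-\chi(\kappa_nW_n)|\psi(X_n)|^2(1+O(r_0))$. Take $r_0$ small enough that $\theta_n\in\Theta$ and the last factor is at least $1/2$. By (4), we may also arrange that $\mathbb E[|\psi(X_n)|^2\mid\mathcal F_{n-l}]\ge b^2/2$ for a fixed $l$.

We first show that $\mathbb EW_n^4=O(y_n^2)$. The drift of $W_n$ points towards zero. So $w_n=O(n)$ and $\mathbb EW_{n+1}^4\le\mathbb EW_n^4+C(1+w_n)$, which settles $\lambda\ge1/2$.

For $\lambda<1/2$ we have $\kappa_n=2\alpha_n^2/\sigma^2$. Let $V_n=\cosh(\alpha_nW_n)$ and $A\ge1$. Expand $V_{n+1}$ and distinguish whether $\alpha_n|W_n|\ge A$. For large $n$,
$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le(1+C\alpha_n^2)V_n-\frac{A\alpha_n^2}{2\sigma^2}|\psi(X_n)|^2(V_n-\cosh A),$$
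with $C$ independent of $A$. Since $V_n/\cosh(\alpha_nW_{n-l})\to1$ uniformly, $\mathbb E[V_n|\psi(X_n)|^2]\ge b^2\mathbb EV_n/4$ for large $n$. For $A$ large, we get $\mathbb EV_{n+1}\le(1-\alpha_n^2)\mathbb EV_n+C_A\alpha_n^2$. Thus $\sup_n\mathbb EV_n<\infty$, which proves the claim.

It follows that $\mathbb E|\delta_n|^4=O(\alpha_n^4)$, and that truncation changes $\kappa_nW_n$ by $O(\alpha_n^2)$ in $L^2(\mathbb P)$. Replacing $W_n$ by $W_{n-l}$, applying (4) and letting $l\to\infty$, we obtain
$$\mathbb E\big[W_n^2|\psi(X_n)|^2\big]=b^2w_n+o(y_n).\tag{8}$$
So (5) becomes
$$w_{n+1}=(1-2b^2\kappa_n)w_n+\sigma^2+o(\kappa_ny_n).\tag{9}$$

If $\lambda\le1/2$, then $\kappa_ny_n$ is constant, and $y_n$ also satisfies (9) by (6). For each $\eta>0$, induction gives $|w_n-y_n|\le C_\eta+\eta y_n$, so $w_n\sim y_n$. If $\lambda>1/2$, then (9) gives $w_n\sim\sigma^2n$, and summing (9) gives the second order term. In all cases, (8) shows that $\mathbb E|\delta_n|^2\sim\kappa_n^2b^2y_n=\alpha_n^2$. □

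### 5.2 Proof of Proposition 4.1

Constants in this section depend only on the quantities listed in the proposition. Dots denote derivatives in $\theta$. Adjoints, centring and the norm $\|\cdot\|_\pi$ refer to $L^2(\pi)$.

On $\Theta$, the function $K_\theta$ and its first two derivatives are bounded, and $K_\theta(x,y)\ge\beta\pi(y)$ for some $\beta\in(0,1)$. Hence
$$P_\theta=\beta\pi+(1-\beta)\tilde P_\theta,\tag{10}$$
where $\tilde P_\theta$ is a $\pi$-reversible Markov kernel. The acceptance probability $a_\theta(x)=\int K_\theta(x,y)dy$ is at least $\beta$. So $P_\theta\phi\le C\int\phi+(1-\beta)\phi$ for $\phi\ge0$, and under any adaptation
$$\mathbb E[\phi(X_{k+l})\mid\mathcal F_k]\le C\int\phi+(1-\beta)^l\phi(X_k).\tag{11}$$
In particular, the states of an adaptive RWM algorithm have uniformly bounded densities.

Let $Z_\theta=\sum_{k\ge0}(P_\theta^k-\pi)$ and $A_\theta=\dot P_\theta Z_\theta$. Then $\|Z_\theta\|_\pi\le1/\beta$, $\dot Z_\theta=Z_\theta A_\theta$ and $A_\theta^*=Z_\theta\dot P_\theta$.

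Say that an operator *has multiplier* $\omega$ if it is of the form $f\mapsto\omega f+Uf$, with $|\omega|_\infty\le C$ and $|Uf|_\infty\le C\|f\|$. Multipliers multiply under composition. We have
$$\dot P_\theta f=-\dot a_\theta f+\dot K_\theta f,\qquad Z_\theta f=\big(f-\pi(f)+K_\theta Z_\theta f\big)/a_\theta.\tag{12}$$
So these two operators have multipliers $-\dot a_\theta$ and $1/a_\theta$.

**Lemma 5.1.** *There are $M,r_1,C$ such that, for $r\le r_1$ and $N\ge Cr^{-M}$, the operator*
$$\Gamma=\frac1{2N}\sum_{k<N}A_{\vartheta_k}^*A_{\vartheta_k}$$
*is invertible on bounded centred functions, with $|\Gamma^{-1}|_\infty\le Cr^{-M}$.*

*Proof.* We use the fact that very large proposals are almost always rejected, and transfer it to scales near $\theta^*$ by analyticity.

Choose $\bar\theta>\theta^*$, possibly outside $\Theta$, with $\sup_xa_{\bar\theta}(x)\le\beta/4$. Then $\|I-P_{\bar\theta}\|_\pi\le\beta/2$. Let $J=[\theta^*,\bar\theta]$. On $J$, (10) holds with a possibly smaller constant, so $Z_\theta$ is uniformly bounded there.

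Let $f$ be centred with $\|f\|_\pi=1$. Then $\|Z_{\bar\theta}f\|_\pi\ge2/\beta$, while $\|Z_{\theta^*}f\|_\pi\le1/\beta$. Since $\dot Z_\theta=Z_\theta A_\theta$, we get $\max_J\|A_\theta f\|_\pi\ge c$. So there is a unit vector $v$ such that $\varphi(\theta)=\pi(v\,A_\theta f)$ satisfies $\max_J|\varphi|\ge c$. The same bound holds for $\varphi(\theta)=\dot a_\theta(x)$, for every $x$, because $a_\theta(x)$ falls from at least $\beta$ to at most $\beta/4$ on $J$.

The map $\theta\mapsto K_\theta$ is entire, with values in the bounded kernels. By a Neumann series, $Z_\theta$ extends holomorphically and boundedly to a fixed connected complex neighbourhood $\Omega$ of $J$. All the functions $\varphi$ above therefore belong to
$$\mathcal A=\{\varphi\text{ holomorphic on }\Omega:\ |\varphi|\le C,\ \max_J|\varphi|\ge c\}.$$
By Montel's theorem, $\mathcal A$ is compact for locally uniform convergence. No member vanishes to infinite order at $\theta^*$. So the increasing open sets $\{\varphi:\sum_{i\le l}|\varphi^{(i)}(\theta^*)|>1/l\}$ cover $\mathcal A$, and one of them contains it. Fix that $l$.

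Taylor's formula and the equivalence of norms on polynomials of degree at most $l$ give
$$\Big(\int_0^1|\varphi(\theta^*+rt)|^2dt\Big)^{1/2}\ge cr^l-Cr^{l+1},\qquad\varphi\in\mathcal A .$$
The Riemann sum with $N$ points differs from this integral by $O(1/N)$. For $r$ small and $N\ge Cr^{-2l}$, we therefore have $N^{-1}\sum_{k<N}|\varphi(\vartheta_k)|^2\ge cr^{2l}$.

The first choice of $\varphi$ shows that $\Gamma\ge cr^{2l}$ on centred functions in $L^2(\pi)$. The second shows that the multiplier of $\Gamma$ satisfies
$$\omega=\frac1{2N}\sum_{k<N}(\dot a_{\vartheta_k}/a_{\vartheta_k})^2\ge cr^{2l}.$$
Let $h$ be bounded and centred. The centred solution of $\Gamma w=h$ has $\|w\|\le Cr^{-2l}|h|_\infty$. Its version $w=(h-Uw)/\omega$ then has $|w|_\infty\le Cr^{-4l}|h|_\infty$. Take $M=4l$. □

*Proof of the proposition.* Write $L=2N$ and abbreviate the subscript $\vartheta_k$ to $k$. Let $Q_k(x,\cdot)=P_{\vartheta_k+u_k(x)}(x,\cdot)$.

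The operator $Q_k^*$ preserves means. It is within $C|u|$ of $P_k$, both in supremum norm and in $L^2(\pi)$. By (10), for small $|u|$ it contracts centred functions by $1-\beta/2$ in both norms.

Let $\pi(1+m_k)$ be the density of state $k$ of the sweep. Then $m_0=0$ and
$$m_{k+1}=P_km_k+v_k,\qquad v_k=(Q_k^*-P_k)(1+m_k).$$
By contraction, $u\mapsto m_k$ is $C$-Lipschitz in supremum norm, uniformly in $k$.

The derivative of $u\mapsto Q_k^*1$ at zero is $u\mapsto\dot P_ku_k$, because $\dot P_k$ is self-adjoint. Since $\ddot K_\theta$ is bounded, the map
$$u\mapsto v_k-\dot P_ku_k=\big[(Q_k^*-P_k)1-\dot P_ku_k\big]+(Q_k^*-P_k)m_k$$
is $C\eta$-Lipschitz on $\{|u|\le\eta\}$.

Now $Z_kv_k=m_k+Z_k(m_{k+1}-m_k)$. Summation by parts gives
$$\sum_{k=1}^Lm_k=\sum_{k=0}^{L-1}Z_kv_k+(I-Z_{L-1})m_L+\sum_{k=1}^{L-1}(Z_k-Z_{k-1})m_k .$$
As $\sum_k|Z_k-Z_{k-1}|_\infty\le C$, we conclude that
$$\frac1L\sum_{k=1}^Lm_k=\frac1L\sum_{k<N}A_k^*u_k+\Psi(u),$$
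where $\Psi(0)=0$ and $\Psi$ is $C(\eta+1/N)$-Lipschitz on $\{|u|\le\eta\}$.

For a bounded centred $w$, let $u(w)_k=A_kw$ for $k<N$. Put $\bar h=(h-\pi(h))\int p$. We must solve
$$w=\Gamma^{-1}\big(\bar h-\Psi(u(w))\big).$$
Consider the ball of radius $2|\Gamma^{-1}|_\infty|\bar h|_\infty$. On it, the right side has Lipschitz constant at most $Cr^{-M}(r^{-M}|h|_\infty+1/N)$. Under the hypotheses this is at most $1/2$. The map is then a contraction of the ball into itself, and its fixed point gives the control. □

### 5.3 Proof of Theorem 3.1

We first control the effect of computing the control from an inexact density.

**Lemma 5.2.** *Let $u$ be the control of Proposition 4.1 for $h$ and a density $\hat p$, where $|\hat p-p|_\infty\le\eta$, and $\eta$ and $|u|$ are small. Run the sweep with the true density $p$, starting from $\pi$. For $F\in L^2$ with $\int F=0$, the sum $Y(F)=\sum_{k=1}^LF(X_k)/p(X_k)$ satisfies*
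$$\Big|\mathbb EY(F)-L\int Fh\Big|\le CL\eta\,(|u|+|h|_\infty)\|F\|,\qquad \operatorname{Var}Y(F)\le CL\|F\|^2 .$$

*Proof.* Let $d_k=\pi m_k$, and let hats denote the same objects for $\hat p$. With kernels acting on densities, $d_{k+1}=d_kQ_k+\pi(Q_k-P_k)$. Hence
$$d_{k+1}-\hat d_{k+1}=(d_k-\hat d_k)Q_k+\hat d_k(Q_k-\hat Q_k)+\big[\pi(Q_k-P_k)-\hat\pi(\hat Q_k-\hat P_k)\big].$$
Changing the density changes $\pi$ and the acceptance ratios by $O(\eta)$. The control changes the proposal density by $O(|u|)$, and $|\hat d_k|_\infty\le C|u|$. So the last two terms are $O(\eta|u|)$ in supremum norm. All terms have integral zero, and contraction gives $|d_k-\hat d_k|_\infty\le C\eta|u|$. Therefore
$$\frac1L\sum_{k=1}^Ld_k=p\,(h-\pi(h))+O\big(\eta(|u|+|h|_\infty)\big).$$
Integrating against $F/p$, which has $\pi$-mean zero, gives the first bound.

For the second, put $f=F/p$. The function $\phi=(1+m_k)(f-\mathbb Ef(X_k))$ is centred. For $l\ge k$,
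$$|\operatorname{Cov}(f(X_k),f(X_l))|=|\pi(f\,Q_{l-1}^*\cdots Q_k^*\phi)|\le C(1-\beta/2)^{l-k}\|F\|^2 .$$
Sum over $k$ and $l$. □

*Step 1: the parameter.* For $n_1$ large, (3) places every available $\hat p_j$ between $\frac12\inf p$ and $2\sup p$. Powers of $1/r_j$ are powers of $\log n_j$. So Proposition 4.1 applies outside $B_j$ and gives $|u|\le n_j^{-\lambda-\varepsilon}$.

A step of the parameter in block $j$, including the step into the next block, is at most $r_j/N_j+2n_j^{-\lambda-\varepsilon}$. For $n_1$ large, both claims about $\theta_n$ follow, as do $\theta_n\in\Theta$ and $L_j\gamma_j\le1$.

*Step 2: one block.* Let $\mathcal G_j=\mathcal F_{n_{j-1}}$. The function $h_j$, the event $B_j$ and the control of block $j$ are $\mathcal G_j$-measurable. The states of block $j$ are $\mathcal G_{j+2}$-measurable.

The last $\lceil N_j/2\rceil$ transitions before time $n_j$ have deterministic parameters. By (10), the law of $X_{n_j}$ given $\mathcal G_j$ is
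$$(1-\eta_j)\pi+\eta_j\nu_j,\qquad\eta_j=(1-\beta)^{\lceil N_j/2\rceil}.$$
Here $\nu_j$ is the conditional law of an earlier state, moved by deterministic $\pi$-invariant kernels. So $\mathbb E\nu_j$ has a uniformly bounded density.

For deterministic $F$ with $\int F=0$, let $Y_j(F)$ be the sum of $F(X_k)/p(X_k)$ over block $j$. By (11), its second moment from a starting point $x$ is at most $CL_j^2(\|F\|^2+F(x)^2)$, whatever the control.

Use this bound for the component $\nu_j$. For the component $\pi$, use Lemma 5.2 and (3), taking $h=0$ and $u=0$ on $B_j$. We obtain
$$Y_j(F)=\mathbf 1(B_j^c)L_j\int Fh_j+\xi_j(F)+\zeta_j(F),\tag{13}$$
where $\xi_j(F)=Y_j(F)-\mathbb E[Y_j(F)\mid\mathcal G_j]$, and
$$\mathbb E[\xi_j(F)^2\mid\mathcal G_j]\le CL_j\|F\|^2+C\eta_jL_j^2\,\nu_j(F^2),\tag{14}$$
$$|\zeta_j(F)|\le CL_jn_j^{-1/2-\varepsilon}\|F\|+C\eta_jL_j\,\nu_j(F^2)^{1/2}.\tag{15}$$

*Step 3: a linear recursion.* Define signed measures by $T_1=T_2=0$ and
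$$T_{j+2}(F)=T_j(F)+Y_j(F)+\mathbf 1(B_j)L_j\int Fh_j .$$
Then $H_j(x)=T_j(R_x)$, so $\int Fh_j=-\gamma_jT_j(DF)$. By (13),
$$T_{j+2}(F)=T_j\big((I-L_j\gamma_jD)F\big)+\xi_j(F)+\zeta_j(F).$$
In this step and the next, the indices $i,l$ have the parity of $j$. Iterating,
$$T_{j+2}(F)=\sum_{i\le j}\big(\xi_i(F_i)+\zeta_i(F_i)\big),\qquad F_i=\prod_{i<l\le j}(I-L_l\gamma_lD)F.\tag{16}$$
The functions $F_i$ are deterministic and have integral zero. So the $\xi_i(F_i)$ are martingale differences.

By Mercer's theorem, $D$ has an orthonormal eigenbasis with eigenvalues in $[0,1]$, and $\|G\|_{\mathcal H}=\|D^{-1/2}G\|$ for $G\in\mathcal H$. In particular, each factor in (16) is a contraction of $\mathcal H$.

For an eigenvalue $t$, put $\omega_i=\prod_{i<l\le j}(1-L_l\gamma_lt)$. Telescoping gives $\sum_iL_i\gamma_it\,\omega_i\le1$. Since $\gamma_i\ge\gamma_j$,
$$\sum_iL_i\omega_i^2\le\min\big(n_{j+1},1/(\gamma_jt)\big).$$
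Consequently, for every $G\in\mathcal H$,
$$\mathcal E(F):=\Big(\sum_iL_i\|F_i\|^2\Big)^{1/2}\le\sqrt{n_{j+1}}\,\|F-G\|+n_j^\mu\|G\|_{\mathcal H}.\tag{17}$$
The series $\sum_iL_in_i^{-1-2\varepsilon}$ converges, and $\eta_i$ decays faster than any power of $n_i$. So (14)–(16) and Cauchy–Schwarz give
$$\mathbb E[T_{j+2}(F)^2]\le C\,\mathcal E(F)^2.\tag{18}$$

*Step 4: corrections are rarely skipped.* Apply (16) to $F=R_x$. Then $\mathcal E(F)\le n_j^\mu$ and $|F_i|_\infty\le\|F_i\|_{\mathcal H}\le1$. By (14) and (15), almost surely,
$$\sum_i|\zeta_i(F_i)|\le Cn_j^\mu,\qquad\sum_i\mathbb E[\xi_i(F_i)^2\mid\mathcal G_i]\le Cn_j^{2\mu},\qquad|\xi_i(F_i)|\le Cn_j^\lambda .$$
We use the inequality of Freedman (1975). If martingale differences are bounded by $A$ and their conditional variances sum to at most $v$, then their sum exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2At))$. This gives
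$$\mathbb P\big(|H_{j+2}(x)|>\tfrac12n_j^{\mu+2\varepsilon}\big)\le C\exp(-cn_j^{4\varepsilon}).$$
Step 4 of the algorithm shows that $\|H_{j+2}\|_{\mathcal H}\le Cn_j$. So $H_{j+2}$ has Hölder constant at most $Cn_j$, and a union bound over a grid of polynomial size controls its supremum. The threshold defining $B_{j+2}$ is $|H_{j+2}|_\infty>n_{j+2}^{\mu+2\varepsilon}$.

It remains to consider availability. There are $O(n_j)$ marked cubes, each of volume at least $cn_j^{-a}$, where $a=(1/2-\lambda)d/s_0<1$. By (10), a given cube is missed up to time $n_{j-1}$ with probability at most $\exp(-cn_{j-1}n_j^{-a})$. Altogether,
$$\mathbb P(B_j)\le C\exp(-n_j^{c}).\tag{19}$$

*Step 5: conclusion.* Take $F=p(f-\pi(f))$ and $n_{j+1}\le n<n_{j+2}$. The complete blocks contribute to $S_n(f)$ the amount
$$T_{j+1}(F)+T_{j+2}(F)-\sum_{i=1}^j\mathbf 1(B_i)L_i\int Fh_i .$$
By (19) and $|h_i|_\infty\le Cn_i$, the last sum has norm at most $C\|F\|$ in $L^2(\mathbb P)$.

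The initial phase and the incomplete block contain $O(n^\lambda)$ states, all with bounded densities. They contribute at most $Cn^\lambda\|F\|$ in the same norm. This bound also covers $n<n_2$. For $G\in\mathcal H$,
$$n^\lambda\|F\|\le\sqrt n\,\|F-G\|+n^\mu\|G\|_{\mathcal H}.$$
With (17) and (18), this proves (2) with the infimum taken over $\mathcal H$. Subtracting its integral from $G\in H^\tau$ does not increase $\|F-G\|$, and increases $\|G\|_{H^\tau}$ by at most a constant factor. So (2) follows. □

### 5.4 Proof of Theorem 3.2

We use the Poisson equation decomposition of Andrieu and Moulines (2006), for many functions at once.

Fix a large $n$ and an integer $1\le m\le n$. Take $2m$ disjoint translates of a smooth bump of width of order $m^{-1/d}$, and combine them in pairs. This gives centred functions $f_1,\dots,f_m$ with disjoint supports, orthonormal in $L^2(\pi)$, such that
$$|f_i|_\infty\le C\sqrt m,\qquad\|f_i\|_{H^s}\le Cm^{s/d}.$$
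Let $\mathbf f=(f_1,\dots,f_m)$ and $\mathbf g_\theta=Z_\theta\mathbf f$. The Euclidean norms of $\mathbf f$, $\mathbf g_\theta$ and $\dot{\mathbf g}_\theta$ are at most $C\sqrt m$ everywhere.

Put $W_k=S_k(\mathbf f)+P_{\theta_k}\mathbf g_{\theta_k}(X_k)$ and $w_k=\mathbb E|W_k|^2$. Then $W_k-W_{k-1}=\xi_k+\Delta_k$, where
$$\xi_k=\mathbf g_{\theta_{k-1}}(X_k)-P_{\theta_{k-1}}\mathbf g_{\theta_{k-1}}(X_{k-1}),\qquad\Delta_k=(\mathbf g_{\theta_k}-\mathbf g_{\theta_{k-1}})(X_k).$$
The $\xi_k$ are martingale differences. By (10) and $\|Z_\theta f_i\|_\pi\ge1/2$, we have $\mathbb E|\xi_k|^2\ge\beta m/4$.

Let $n/2\le k\le n$ and $\gamma=n^{-\lambda}$, so that $|\Delta_k|\le C\gamma\sqrt m$. By (12), the operator $\dot Z_\theta=Z_\theta\dot P_\theta Z_\theta$ has a multiplier. Hence, for every vector $v$,
$$|\langle v,\Delta_k\rangle|\le C\gamma\big(|\langle v,\mathbf f(X_k)\rangle|+|v|\big).$$
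Choose $1\le l=O(\log n)$ with $(1-\beta)^l\sqrt m\le1$. Apply (11) with $\phi=|\langle W_{k-l},\mathbf f\rangle|$, whose integral is at most $C|W_{k-l}|$. This gives $\mathbb E|\langle W_{k-l},\Delta_k\rangle|\le C\gamma\,\mathbb E|W_{k-l}|$. Since $|W_{k-1}-W_{k-l}|\le Cl\sqrt m$,
$$\mathbb E|\langle W_{k-1},\Delta_k\rangle|\le C\gamma\sqrt{w_{k-1}}+Cl\gamma m .$$
As $l\gamma\to0$, there are $c_1,C_1$ independent of $m$ such that, for large $n$,
$$w_k\ge w_{k-1}+c_1m-C_1\gamma\sqrt{w_{k-1}},\qquad n/2\le k\le n .$$

Let $B=(c_1m/(2C_1\gamma))^2$. Below $B$, the sequence gains at least $c_1m/2$ per step. Once it reaches $B$ it stays above $B$, because the right side increases with $w_{k-1}$ on $[B,\infty)$. Therefore
$$w_n\ge c\,m\min(mn^{2\lambda},n).$$
Since $|W_n-S_n(\mathbf f)|\le C\sqrt m$, some $i$ has $\mathbb E[S_n(f_i)^2]\ge c\min(mn^{2\lambda},n)$. Normalizing $f_i$ in $H^s$,
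$$\sup_{\|f\|_{H^s}\le1}\mathrm{MSE}_n(f)\ge c\,n^{-2}m^{-2s/d}\min(mn^{2\lambda},n).$$
Take $m=\lceil n^{1-2\lambda}\rceil$ if $\lambda<1/2$ and $s<d/2$, and $m=1$ otherwise. □
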